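# Integral Tests for Donsker Theorems for Lévy Measures under Non-Equidistant Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process is observed at $n$ points of a time interval of length $O(n)$. We determine when the points can be placed so that an estimator of the distribution function $N$ of the Lévy measure satisfies a Donsker theorem at rate $\sqrt n$. The answer is an integral test on the small jumps. It is sufficient for a deterministic scheme, and necessary even when the times are chosen sequentially. Equidistant sampling requires Blumenthal–Getoor index zero, whereas one explicit non-equidistant scheme works for every index below one. We also give exact tests for estimation at a single point and for renewal sampling. Under Poisson sampling the critical index is $1/2$.

*MSC 2020 subject classification:* Primary 60F17; secondary 60G51, 62G20, 62M05.

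*Key words and phrases:* uniform central limit theorem, jump measure, sampling design, pseudo-locality, random Fourier series.

## 1 Introduction

Donsker's theorem says that $n$ independent observations determine a distribution function up to a uniform error of order $1/\sqrt n$, and that the rescaled error is asymptotically Gaussian. Nickl and Reiß (2012) proved an analogue for the distribution function $N$ of the jump measure of a Lévy process observed at times $\Delta,2\Delta,\dots,n\Delta$. They need the characteristic function of an increment to decay more slowly than roughly $|u|^{-1/2}$. This forces the Blumenthal–Getoor index to vanish. It leaves out stable and tempered stable processes, whose exponentially decaying characteristic functions lead to logarithmic rates (Neumann and Reiß, 2009). Letting $\Delta\to0$ admits these processes, but lowers the rate to $\sqrt{n\Delta}$.

We ask whether this restriction comes from the number of observations or from their being equidistant. Keep $n$ observations and a time horizon of order $n$. *For which Lévy processes can the observation times be placed so that a Donsker theorem holds at rate $\sqrt n$?* The class turns out to be much larger, and we identify it exactly. It contains all pure-jump processes of index below one, but not all processes of finite variation. If the Lévy density behaves like $x^{-2}(\log(1/|x|))^{-s}$ at zero, then the paths have finite variation for $s>1$. A single value of $N$ can be estimated at rate $\sqrt n$ exactly for $s>2$, and a Donsker theorem is attainable exactly for $s>3$.

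For equidistant data, Buchmann and Grübel (2003) and Coca (2018) prove functional limit theorems in the compound Poisson case, and Trabs (2015) shows that the estimator of Nickl and Reiß is efficient. High-frequency Donsker theorems are due to Bücher and Vetter (2013), who also allow unequal distances, and to Nickl, Reiß, Söhl and Trabs (2016). The closest work at low frequency is Kappus (2015). She bounds the $L^2$-risk for the Lévy density of a driftless finite variation process under given irregular distances $\Delta_k$, with lower bounds for polynomially decaying characteristic functions. Her variance term involves $1/\sum_k\Delta_k|\varphi_{\Delta_k}(u)|^2$, which already shows that short distances carry the high frequencies. To our knowledge, no $\sqrt n$-Donsker theorem at positive index, and no characterisation of the kind above, has appeared before.

Our estimator recovers each dyadic frequency band of $N$ from its own sample of increments. The increments are so short that deconvolution is well-posed on that band. Observations are divided among the bands as in multilevel Monte Carlo (Giles, 2008). As in Nickl and Reiß (2012), the key analytic property is pseudo-locality of the deconvolution operator. Here it follows by counting jumps, so no Fourier decay condition is needed. For the converse we bound the Fisher information of an increment of an arbitrary Lévy process, frequency by frequency. The bound uses a Bernoulli decomposition, a device from the theory of concentration functions; see Aizenman et al. (2009). The problem then reduces to the boundedness of a random Fourier series, where Fernique's theorem applies.

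Section 2 states the results and Section 3 discusses them. The limit theorems are proved in Section 4, and the necessity of the tests in Section 5.

## 2 The Setting and Main Results

Let $L$ be a real Lévy process with $\mathbb Ee^{iuL_t}=e^{t\psi(u)}$, where
$$\psi(u)=i\gamma u-\tfrac12\sigma^2u^2+\int\big(e^{iux}-1-iux1_{|x|\le1}\big)\,\nu(dx).$$
Put $N(t)=\nu([t,\infty))$ for $t>0$ and $N(t)=\nu((-\infty,t])$ for $t<0$. Fix $\zeta>0$ and let $T=\{t:|t|\ge\zeta\}$. The activity at small scales is measured by
$$\Psi(u)=\sigma^2u^2+\int\min(1,u^2x^2)\,\nu(dx),\qquad \Psi_j=\Psi(2^j).$$
This function is nondecreasing on $(0,\infty)$, with $\Psi(2u)\le4\Psi(u)$ and $-\operatorname{Re}\psi\le2\Psi$. We write $\mathcal Ff(u)=\int e^{iux}f(x)\,dx$, and $\|\cdot\|_S$ for the supremum norm on $S$. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants.

**1 Assumption.**

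(a) $\int_{|x|>1}|x|^\varepsilon\nu(dx)<\infty$ for some $\varepsilon\in(0,1]$.

(b) $\nu$ has a Lebesgue density, also written $\nu$, which is bounded on $\{|x|>\eta\}$ for each $\eta>0$.

(c) $\nu\ge2c_0>0$ on some bounded open interval $I\subset(\zeta,\infty)$.

Part (c) provides a nonparametric neighbourhood of $L$. Let $\mathcal U=\{g\in C_c^\infty(I):\|g\|_\infty\le c_0\}$. For $g\in\mathcal U$ let $P_g$ be the law of the process with exponent $\psi(u)+\int(e^{iux}-1)g(x)\,dx$, and let $N_g$ be the distribution function of its Lévy measure $\nu+g$. Estimators $\hat N_n$ are called *$\sqrt n$-consistent on $S\subset T$* if
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal U}P_g\big(\sqrt n\,\|\hat N_n-N_g\|_S>M\big)=0 .$$
They are *Donsker on $S$* if in addition, under every $P_g$, the process $\sqrt n(\hat N_n-N_g)$ converges in law in $\ell^\infty(S)$ to a tight centred Gaussian variable. When $S$ is one point, this last requirement is asymptotic normality.

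A *scheme* consists, for each $n$, of times $0=t_0\le t_1\le\dots\le t_n$. Each $t_k$ may depend measurably on $L_{t_1},\dots,L_{t_{k-1}}$ and on auxiliary randomness independent of $L$. The times and the values $L_{t_k}$ are observed, and we write $\Delta_k=t_k-t_{k-1}$. A scheme is *admissible* if $t_n\le Hn$ for a constant $H$.

**2 Theorem.** *Under Assumption 1 the following are equivalent.*

*(i) The function $\Psi$ satisfies*
$$\int_2^\infty\Big(\frac1{\log U}\int_U^\infty\frac{\sqrt{\Psi(u)}}{u^{3/2}}\,du\Big)^{2/3}\frac{dU}U<\infty.\tag{2.1}$$

*(ii) For some deterministic scheme with $t_n\le n$ there are estimators which are Donsker on $T$.*

*(iii) For some admissible scheme there are estimators which are $\sqrt n$-consistent on $T$.*

*The same equivalence holds with $T$ replaced by any one point $t_*\in I$, and (2.1) replaced by*
$$\int_1^\infty\frac{\sqrt{\Psi(u)}}{u^{3/2}}\,du<\infty.\tag{2.2}$$

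The second result concerns times which the statistician does not choose. Let the $\Delta_k$ be i.i.d. and independent of $L$, with finite mean and with a density $\mu$ such that
$$c_\mu s^{\kappa-1}e^{-s/c_\mu}\le\mu(s)\le C_\mu s^{\kappa-1},\qquad s>0,\tag{2.3}$$
for some $\kappa,c_\mu,C_\mu>0$. Poisson sampling has $\kappa=1$.

**3 Theorem.** *Under Assumption 1 and the renewal scheme (2.3), the following are equivalent: there are $\sqrt n$-consistent estimators on $T$; there are Donsker estimators on $T$;*
$$\int_2^\infty\Big(\frac1{\log U}\int_U^\infty\frac{\Psi(u)^{1+\kappa}}{u^2}\,du\Big)^{1/2}\frac{dU}U<\infty.\tag{2.4}$$
*The same holds at any one point $t_*\in I$ with (2.4) replaced by*
$$\int_1^\infty\frac{\Psi(u)^{1+\kappa}}{u^2}\,du<\infty.\tag{2.5}$$

We now describe the estimator behind Theorem 2. Let $K$ be a kernel such that $\mathcal FK$ is smooth, real, even, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\rho_0=\mathcal FK$ and $\rho_j(u)=\mathcal FK(2^{-j}u)-\mathcal FK(2^{1-j}u)$ for $j\ge1$.

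Choose distances $\delta_j\le1$ and weights $w_j$ with $\sum_jw_j\le1$. For $j=0,\dots,J$ in turn, observe $n_j=\lfloor nw_j\rfloor$ increments of length $\delta_j$, and let $\hat\varphi_j$ be their empirical characteristic function. Set $\hat\psi_j=\delta_j^{-1}\operatorname{Log}\hat\varphi_j$ on $[-2^j,2^j]$, using the continuous logarithm which vanishes at $u=0$. If $\hat\varphi_j$ has a zero there, set $\hat\psi_j=0$. Define
$$\hat N_n(t)=\frac{\operatorname{sgn}t}{2\pi}\sum_{j=0}^J\int e^{-iut}\rho_j(u)\frac{\hat\psi_j(u)}{iu}\,du.\tag{2.6}$$
In Theorem 2 the parameters depend on $L$ only through $\Psi$. Away from the boundary of (2.1), one choice serves for all processes.

**4 Theorem.** *Take*
$$\delta_j=\min\big(1,(j+1)^52^{-j}\big),\qquad w_j=\frac1{(j+1)(j+2)},\qquad2^J\asymp\sqrt n\log n.$$
*Let $L$ satisfy Assumption 1(a,b) and $\Psi(u)=O(u/\log^5u)$ as $u\to\infty$. The latter holds whenever $\sigma=0$ and the Blumenthal–Getoor index is below one. Then $\sqrt n(\hat N_n-N)$ converges in law in $\ell^\infty(T)$ to a tight centred Gaussian variable with covariance*
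$$\Sigma_{t,s}=\operatorname{sgn}(ts)\sum_{j\ge0}\frac{\operatorname{Cov}\big(h_j(X_j-t),h_j(X_j-s)\big)}{w_j\delta_j^2}.\tag{2.7}$$
*Here $X_j=L_{\delta_j}$ has characteristic function $\varphi_j$, and $h_j$ is a primitive of $\mathcal F^{-1}[\rho_j/\varphi_j(-\,\cdot)]$.*

## 3 Discussion

### 3.1 The regularity conditions

Nickl and Reiß (2012) assume $2+\varepsilon$ moments, a bounded density for $x\nu$, and $|\mathcal F[x\nu](u)|\lesssim(1+|u|)^{-1}$. Assumption 1(a,b) is weaker in each respect. In particular it asks for no scaling or regular variation of the small jumps.

The necessity proofs use only the alternatives $\nu+g/\sqrt n$ with fixed $g\in C_c^\infty(I)$. So the tests cannot be weakened by intersecting $\mathcal U$ with a ball in any smoothness norm.

Condition (2.5) has a simple form in terms of $N$. If $\sigma=0$, then
$$\nu(|x|>2^{-j})\le\Psi_j\lesssim\sum_{i\ge j}4^{j-i}\nu(|x|>2^{-i}).$$
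By Young's convolution inequality, (2.5) therefore holds if and only if $\sigma=0$ and $N\in L^{1+\kappa}([-1,1])$. Under Poisson sampling of a pure-jump process, $N(t_*)$ can thus be estimated at rate $\sqrt n$ exactly when $N$ is square integrable at the origin.

### 3.2 Examples

**Gamma processes.** Here $\Psi(u)\asymp\log u$ at infinity, and all four tests hold for every shape parameter $\alpha$. The equidistant theorem requires $\alpha\Delta<1/2$.

**Stable and tempered stable processes.** Here $\Psi(u)\asymp u^\beta$ with $0<\beta<2$. A Donsker theorem is attainable for some admissible scheme if and only if $\beta<1$, and under (2.3) if and only if $\beta<1/(1+\kappa)$. No admissible equidistant scheme attains it, see the end of Section 5. The inverse Gaussian process, with $\beta=1/2$, is covered by Theorem 4 but just fails under Poisson sampling.

**Borderline activity.** If $\nu(x)\asymp x^{-2}(\log(1/|x|))^{-s}$ near zero and $\sigma=0$, then $\Psi(u)\asymp u(\log u)^{-s}$. Test (2.2) means $s>2$, and (2.1) means $s>3$. For Poisson sampling and $\Psi(u)\asymp u^{1/2}(\log u)^{-s}$, the corresponding conditions are $s>1/2$ and $s>1$.

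**Infinite variation.** Test (2.2) implies $\sum_j2^{-j}\Psi_j<\infty$, and hence finite variation. For processes of infinite variation, including those with a Gaussian part, no admissible scheme gives the rate $\sqrt n$.

### 3.3 Extensions and perspectives

We do not claim that the covariance (2.7) is efficient. Each frequency band uses only part of the data, and the numerical choices in Theorem 4 are made for convenience. Finding the scheme and estimator with the narrowest confidence band remains open. The necessity statements concern admissible schemes as defined above. They do not cover, for instance, times triggered by continuous monitoring of the path.

## 4 Proof of the Limit Theorems

Let $B_m=\{j:2^m\le j+1<2^{m+1}\}$ for $m\ge0$. For a nonnegative sequence $x=(x_j)_{j\ge0}$ and $\vartheta\in(0,1)$ put
$$[x]_\vartheta=\sum_{m\ge0}2^{m(1-\vartheta)}\Big(\sum_{j\in B_m}x_j\Big)^\vartheta .$$

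**5 Lemma.**

*(a) Put $a_j=(2^{-j}\Psi_j)^{1/2}$ and $y_j=2^{-j}\Psi_j^{1+\kappa}$. Then (2.1), (2.2), (2.4) and (2.5) are equivalent to the finiteness of $[a]_{2/3}$, $\sum a_j$, $[y]_{1/2}$ and $\sum y_j$, respectively.*

*(b) Let $\bar x_j=\sum_i\varrho^{|i-j|}x_i$ with $0<\varrho<1$. If $\sum x_j<\infty$, then $\sum\bar x_j<\infty$. If $[x]_\vartheta<\infty$, then $\sum x_j<\infty$ and $[\bar x]_\vartheta<\infty$.*

*Proof.* Write $x(m)=\sum_{j\in B_m}x_j$. Since $\Psi\asymp\Psi_j$ on $[2^j,2^{j+1}]$, the claims on (2.2) and (2.5) are clear. The other two tests take the form $\sum_{i\ge1}(i^{-1}\sum_{j\ge i}x_j)^\vartheta<\infty$. By condensation this means
$$\sum_m2^{m(1-\vartheta)}\Big(\sum_{l\ge m}x(l)\Big)^\vartheta<\infty.$$
This sum is comparable to $[x]_\vartheta$, because $z\mapsto z^\vartheta$ is subadditive. In (b) only the last claim needs an argument. It follows from
$$\bar x(m)\lesssim x(m-1)+x(m)+x(m+1)+\varrho^{2^{m-1}}\sum_ix_i,\qquad m\ge1.\qquad\square$$

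### 4.1 A general limit theorem

For $j=0,\dots,J$ consider independent samples $X_{j1},\dots,X_{jn_j}$ from the law of $X_j=L_{\delta_j\tau}$, where $\tau$ is independent of $L$. Let $\varphi_j$ and $\hat\varphi_j$ be the true and empirical characteristic functions. We assume, for some $\alpha>0$,
$$\delta_j\le1,\qquad4^{-j}\lesssim\delta_j\lesssim2^{-\alpha j},\qquad\delta_j\Psi_j\lesssim1,\tag{4.1}$$
and treat two cases together.

*Case A.* Here $\tau=1$, so $\varphi_j=e^{\delta_j\psi}$. We take $\hat\psi_j$ as in Section 2 and put $F(z)=e^{-z}$.

*Case B.* Here $\tau$ is Gamma distributed with integer shape $r$ and scale one, so $\varphi_j=(1-\delta_j\psi)^{-r}$. We require in addition
$$\psi(u)=\int(e^{iux}-1)\,\nu(dx),\qquad\delta_j\int\min(1,2^j|x|)\,\nu(dx)\lesssim1.\tag{4.2}$$
We take $\hat\psi_j=\delta_j^{-1}\big(1-\exp(-r^{-1}\operatorname{Log}\hat\varphi_j)\big)$, with the same convention on zeros, and put $F(z)=(1-z)^{r+1}/r$.

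In both cases $\hat N_n$ is given by (2.6), and we define
$$k_j(x)=\frac1{2\pi}\int e^{iux}\rho_j(u)F(\delta_j\psi(u))\,du,\qquad h_j(x)=\int_{-\infty}^xk_j(y)\,dy.$$
Integrability of $k_j$ is part of Lemma 7 below.

**6 Proposition.** *Suppose that Assumption 1(a,b) holds and that we are in Case A or B. Let $w_j>0$, and let $v_j=2^{-j}/(w_j\delta_j)$ be summable. Let $J=J_n$ satisfy*
$$2^J\lesssim n,\qquad2^{-J}\sqrt n\to0,\qquad n^{-1/2}\sum_{j\le J}2^jv_j\to0,\tag{4.3}$$
*and let $\max_{j\le J}|n_j/(nw_j)-1|\to0$. Then $\sqrt n(\hat N_n(t)-N(t))$ is asymptotically centred normal for each $t\in T$. If moreover*
$$[v]_{1/2}<\infty,\qquad n^{-1/2}\sum_{j\le J}(j+1)2^jv_j\to0,\tag{4.4}$$
*then $\sqrt n(\hat N_n-N)$ converges in $\ell^\infty(T)$ to a tight centred Gaussian variable with covariance (2.7). Under Assumption 1(c), the estimators are also $\sqrt n$-consistent at $t$, respectively on $T$.*

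Summability of $v$ gives $v_j\to0$, and $[v]_{1/2}<\infty$ gives $(j+1)v_j\to0$. So the respective conditions on $J$ hold whenever $2^J/\sqrt n\to\infty$ slowly enough. Also, (4.3) implies for large $n$ that
$$nw_j\ge\frac n{2^jv_j}\ge\sqrt n,\qquad j\le J.\tag{4.5}$$

The rest of this subsection proves the proposition. All constants are independent of $j$ and $n$. Under Assumption 1(c) they are also uniform over $g\in\mathcal U$, because $\nu+g\le\frac32\nu$ and the drifts stay bounded.

#### 4.1.1 Approximation error

Put $U=2^J$ and $K_U=UK(U\,\cdot)$. Write the Lévy–Khintchine formula with truncation at $\zeta/2$ and corresponding drift $\gamma'$. Fubini's theorem, which applies by Assumption 1(a), gives
$$\frac1{2\pi}\int e^{-iut}\mathcal FK(u/U)\frac{\psi(u)}{iu}\,du=\gamma'K_U(t)-\frac{\sigma^2}2K_U'(t)+\int\Big(\int_{t-x}^tK_U(y)\,dy-xK_U(t)1_{|x|\le\zeta/2}\Big)\nu(dx).$$
Since $K$ is a Schwartz function, $K_U$ and $K_U'$ are $O(1/U)$ outside $(-\zeta/2,\zeta/2)$. For $t\in T$, the first two terms and the integral over $|x|\le\zeta/2$ are therefore $O(1/U)$.

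For $|x|>\zeta/2$, the integrand differs from $1_{t>0}-1_{t>x}$ by at most a multiple of $(1+U|t-x|)^{-2}+U^{-2}$. On this set $\nu$ has finite mass and a bounded density. Hence replacing every $\hat\psi_j$ by $\psi$ in (2.6) yields $N(t)+O(2^{-J})$, uniformly on $T$. By (4.3) this error is $o(n^{-1/2})$.

#### 4.1.2 Pseudo-locality

We use Mecke's formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\xi$ with intensity measure $\Lambda$, it states that
$$\mathbb E\sum_{x\in\xi}G(x,\xi)=\int\mathbb EG(x,\xi\cup\{x\})\,\Lambda(dx).$$

**7 Lemma.** *We have $\|k_j\|_{L^1}\lesssim1$ for $j\ge0$. For $j\ge1$ and $f\in\{h_j,2^{-j}k_j\}$ we have $\|f\|_\infty\lesssim1$ and*
$$\sup_{t\in T}\mathbb Ef(X_j-t)^2+\int_T\mathbb Ef(X_j-t)^2\,dt\lesssim\delta_j2^{-j}.$$

*Proof.* Write $U=2^j$ and $\delta=\delta_j$. Let $\nu_U$ be the restriction of $\nu$ to $\{|x|>1/U\}$, and $\lambda$ its mass, so that $\delta\lambda\lesssim1$. Then $\delta\psi(Uz)=A(z)+\delta\mathcal F\nu_U(Uz)$, where
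$$A(z)=\delta\Big(i\gamma_UUz-\tfrac12\sigma^2U^2z^2+\int_{|x|\le1/U}(e^{iUzx}-1-iUzx)\,\nu(dx)-\lambda\Big)$$
for a suitable $\gamma_U$. In Case B, (4.2) gives $\delta|\gamma_U|U\lesssim1$. In Case A, a change of drift translates $k_j$, $h_j$ and $X_j$ by the same amount, so we may take $\gamma_U=0$. By (4.1), $A$ and each of its derivatives are then bounded on $[-1,1]$, uniformly in $j$.

Expand
$$F(\delta\psi(Uz))=\sum_{l\ge0}F^{(l)}(A(z))\frac{\delta^l}{l!}\mathcal F[\nu_U^{*l}](Uz).$$
The functions $F^{(l)}\circ A$ are bounded in $C^4([-1,1])$, uniformly in $l$ and $j$. For $j\ge1$, the function $h_j$ is given by the formula for $k_j$ with $\rho_j(u)/(iu)$ in place of $\rho_j(u)$. Substitute $u=Uz$ and integrate by parts four times in each term. This gives
$$|f(x)|\lesssim\sum_l\frac{\delta^l}{l!}\int\Phi(U(x+y))\,\nu_U^{*l}(dy)\lesssim\mathbb E\,\Phi(U(x+Y')),\qquad\Phi(x)=(1+|x|)^{-4},$$
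where $Y'$ is compound Poisson with Lévy measure $\delta\nu_U$. The bound also holds for $f=k_0$. It proves the claims on $\|k_j\|_{L^1}$ and $\|f\|_\infty$.

Next write $X_j=S+Y$, where $Y$ is the sum of the jumps larger than $1/U$ in modulus. Given $\tau$, the two terms are independent, and the first four cumulants of $US$ are $O(\tau)$. Since $\Phi(x+y)\le\Phi(x)(1+|y|)^4$, we get
$$\mathbb Ef(X_j-t)^2\lesssim\mathbb E|f(X_j-t)|\lesssim\mathbb E\big[(1+\tau)^4\,\Phi(U(W-t))\big].$$
Here $W=Y+Y'$, with $Y'$ independent of $(\tau,L)$. Given $\tau$, it is compound Poisson with Lévy measure $s\nu_U$, where $s=\delta(1+\tau)$. Condition on $\tau$, fix an integer $q\ge1+1/\alpha$, and put $\eta=\zeta/(4q)$. We split $\mathbb E\,\Phi(U(W-t))$ over three events which cover the sample space.

First, suppose that some jump of $W$ exceeds $\eta$ in modulus. By Mecke's formula this event contributes at most
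$$s\int_{|x|>\eta}\mathbb E\,\Phi(U(W+x-t))\,\nu(dx).$$
By Assumption 1(b), both the supremum and the integral of this expression over $t$ are $O(s/U)$.

Second, suppose that no jump exceeds $\eta$, but $|W|>\zeta/2$. If there are $l$ jumps, at least $q$ of them must exceed $\zeta/(4l)$ in modulus. Since $\nu(|x|>\zeta/(4l))\le Cl^2$, this event has probability at most
$$\sum_{l\ge q}e^{-s\lambda}\frac{s^l}{l!}\binom lq(Cl^2)^q\lambda^{l-q}\lesssim s^q(1+s\lambda)^{2q}\lesssim(1+\tau)^{3q}\,\frac\delta U .$$
The last step uses $\delta^{q-1}\lesssim1/U$. Both $\Phi$ and $\int\Phi(Ut)\,dt$ are bounded, so this controls the supremum and the integral.

Third, if $|W|\le\zeta/2$ and $t\in T$, then $\Phi(U(W-t))\lesssim(U|t|)^{-4}\lesssim|t|^{-4}\delta/U$.

All moments of $\tau$ are finite, and the lemma follows. $\square$

#### 4.1.3 Remainder term

By (4.1) and (4.2), $|\varphi_j|\ge c>0$ on $[-2^j,2^j]$. Let $\Omega_n$ be the event that $|\hat\varphi_j-\varphi_j|\le c/2$ on $[-2^j,2^j]$ for all $j\le J$.

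Assumption 1(a) gives $|1-\varphi_j(u)|\lesssim|u|^\varepsilon$, so the laws of the $X_j$ are tight. Choose $M_0$ with $P(|X_j|>M_0)\le c/20$ for all $j$. The function $u\mapsto e^{iux}1_{|x|\le M_0}$ is $M_0$-Lipschitz. Apply Hoeffding's inequality to its empirical mean on a grid of $O(2^j)$ values of $u$, and to the empirical frequency of $\{|x|>M_0\}$. With (4.5) this gives
$$P(\Omega_n^c)\lesssim\sum_{j\le J}2^je^{-c'n_j}\to0.$$

On $\Omega_n$, Taylor's formula yields
$$\hat\psi_j-\psi=\delta_j^{-1}F(\delta_j\psi)(\hat\varphi_j-\varphi_j)+O\big(\delta_j^{-1}|\hat\varphi_j-\varphi_j|^2\big)\qquad\text{on }[-2^j,2^j].$$
We have $\mathbb E|\hat\varphi_j(u)-\varphi_j(u)|^2\lesssim\min(1,|u|^\varepsilon)/n_j$. The contribution of the quadratic terms to (2.6) is therefore bounded, uniformly in $t$, by a random variable with expectation at most a multiple of
$$\sum_{j\le J}\frac1{n_j\delta_j}\int|\rho_j(u)|\frac{\min(1,|u|^\varepsilon)}{|u|}\,du\lesssim\frac1n\sum_{j\le J}2^jv_j=o(n^{-1/2}).$$

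#### 4.1.4 Main stochastic term

The $j$-th linear term contributes $\operatorname{sgn}(t)Z_j(t)$ to (2.6), where
$$Z_j(t)=\frac1{n_j\delta_j}\sum_{k=1}^{n_j}\big(h_j(X_{jk}-t)-\mathbb Eh_j(X_j-t)\big).$$
Indeed, $Z_j$ and the Fourier integral in question have the same derivative in $t$, and both vanish at infinity.

Let $D_j$ be the empirical minus the true distribution function of the $j$-th sample. Integration by parts gives
$$Z_j(t)=-\delta_j^{-1}\int k_j(x-t)D_j(x)\,dx.$$
Since $k_j\in L^1$, the classical Donsker theorem shows, for fixed $j$, that $\sqrt nZ_j$ converges in law in $C_0(T)$ to a centred Gaussian variable $\mathbb G_j$. The Dvoretzky–Kiefer–Wolfowitz inequality shows that $\sqrt n\,\mathbb E\|Z_j\|_T$ stays bounded, uniformly over $\mathcal U$.

The $Z_j$ are independent, and Lemma 7 gives $n\,\mathbb EZ_j(t)^2\lesssim v_j$ for $1\le j\le J$. As $v$ is summable, the terms with $j>j_0$ are negligible in $L^2$ when $j_0\to\infty$, uniformly in $n$. This proves the pointwise assertions of Proposition 6.

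#### 4.1.5 Tightness of the linear term

Fix $m\ge1$ with $B_m\cap[0,J]\ne\varnothing$. Put $p=2^{m+1}$ and $Z=\sum_{j\in B_m,\,j\le J}Z_j$. By Lemma 7, $Z(t)$ is a sum of independent centred variables $\xi_i(t)$ with
$$|\xi_i(t)|\le b,\qquad\sup_{t\in T}\mathbb EZ(t)^2+\int_T\mathbb EZ(t)^2\,dt\le s^2,$$
where
$$b\asymp\frac1n\max_{j\in B_m,\,j\le J}2^jv_j,\qquad s^2\asymp\frac1n\sum_{j\in B_m}v_j.$$
Rosenthal's inequality, in the form of Pinelis (1994, Theorem 4.1), states that
$$\Big\|\sum_i\xi_i\Big\|_p\le C\Big(\sqrt p\,\Big\|\sum_i\xi_i\Big\|_2+p\,\big\|\max_i|\xi_i|\big\|_p\Big)$$
for $p\ge2$, with an absolute constant $C$. Since $\mathbb E\max_i|\xi_i(t)|^p\le b^{p-2}\,\mathbb EZ(t)^2$, it gives
$$\int_T\mathbb E|Z(t)|^p\,dt\le(2C)^p\big(p^{p/2}s^p+p^pb^{p-2}s^2\big)\le(2C)^p(1+p)(\sqrt p\,s+pb)^p .$$
The same bound holds for $2^{-p}Z'$, because $j\le p$ on $B_m$. As $Z$ vanishes at infinity, $\|Z\|_T^p\le p\int_T|Z|^{p-1}|Z'|$. Apply Hölder's inequality and take $p$-th roots to obtain $\mathbb E\|Z\|_T\lesssim\sqrt p\,s+pb$. Consequently
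$$\sqrt n\,\mathbb E\Big\|\sum_{j\in B_m,\,j\le J}Z_j\Big\|_T\lesssim\Big(2^m\sum_{j\in B_m}v_j\Big)^{1/2}+\frac1{\sqrt n}\sum_{j\in B_m,\,j\le J}(j+1)2^jv_j.\tag{4.6}$$

Letting $n\to\infty$ for fixed $m$ bounds $\mathbb E\|\sum_{j\in B_m}\mathbb G_j\|_T$ by a multiple of the first term on the right. By (4.4), the series $\mathbb G=\sum_m\sum_{j\in B_m}\mathbb G_j$ of independent Gaussian variables converges in mean in $C_0(T)$. Also by (4.4), the sum of (4.6) over $m\ge m_0$ tends to zero when first $n\to\infty$ and then $m_0\to\infty$. Hence $\sqrt n\sum_{j\le J}Z_j$ converges in law to $\mathbb G$, and its expected norm is bounded uniformly over $\mathcal U$. This completes the proof of Proposition 6. $\square$

### 4.2 Deterministic schemes

We apply Case A with $n_j=\lfloor nw_j\rfloor$, which is allowed by (4.5). When $\sum w_j\le1$, at most $n$ observations are used and the horizon is at most $n$.

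*Proof of Theorem 4.* Condition (4.1) holds and $v_j\lesssim(j+1)^{-3}$. Thus $[v]_{1/2}<\infty$, and
$$\sum_{j\le J}(j+1)2^jv_j\lesssim2^JJ^{-2}=o(\sqrt n).$$
Proposition 6 applies. $\square$

*Proof of (i)$\Rightarrow$(ii) in Theorem 2.* Take $\delta_j=1/(\Psi_j+2^{j/2})$, which satisfies (4.1). Put $\tilde a_j=(2^{-j}/\delta_j)^{1/2}\le a_j+2^{-j/4}$, so that $v_j=\tilde a_j^2/w_j$.

Under (2.2), take $w_j=\tilde a_j/\sum_i\tilde a_i$. Then $v$ is summable.

Under (2.1), put $A_m=\sum_{j\in B_m}\tilde a_j$ and $b_m=2^{m/3}A_m^{2/3}$. By Lemma 5, $\sum_mb_m=[\tilde a]_{2/3}<\infty$. Take
$$w_j=\frac{b_m}{[\tilde a]_{2/3}}\cdot\frac{\tilde a_j}{A_m},\qquad j\in B_m.$$
Then $\sum_jw_j=1$ and $2^m\sum_{j\in B_m}v_j=[\tilde a]_{2/3}\,b_m^2$. Hence $[v]_{1/2}=[\tilde a]_{2/3}^{3/2}<\infty$.

In both cases let $2^J/\sqrt n\to\infty$ slowly enough and apply Proposition 6. $\square$

The implication (ii)$\Rightarrow$(iii) is immediate.

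### 4.3 Renewal schemes

We prove that the tests in Theorem 3 are sufficient. Assume (2.5), which also follows from (2.4). Put $\beta_\kappa=1/(1+\kappa)$ and $\alpha=\frac12\min(\beta_\kappa,1-\beta_\kappa)$. With $y_j$ from Lemma 5, define
$$\bar y_j=\sum_i2^{-\alpha|i-j|}y_i,\qquad\delta_j=c_1(2^j\bar y_j)^{-\beta_\kappa}.$$
Then $\delta_j\Psi_j\le c_1$ and $2^\alpha\le\delta_j/\delta_{j+1}\le2^{1-\alpha}$. Choose $c_1$ so that $\delta_0\le\min(1,c_\mu/2)$. Now (4.1) holds. Moreover $\sigma=0$ by (2.5), and
$$\int\min(1,2^j|x|)\,\nu(dx)\le2\sum_{i\ge j}2^{j-i}\Psi_i\lesssim\delta_j^{-1}=o(2^{j\beta_\kappa}).\tag{4.7}$$
So $L_t=\gamma_0t+L_t^0$, where $L^0$ satisfies (4.2).

*Thinning.* Fix an integer $r>\kappa$ and put $w_j=c_2\delta_j^\kappa$. Let $\mu_j$ be the Gamma density with shape $r$ and scale $\delta_j$. Since the $\delta_j$ decrease geometrically,
$$\sum_jw_j\mu_j(s)\le c_2s^{\kappa-1}e^{-s/c_\mu}\sum_j(s/\delta_j)^{r-\kappa}e^{-s/(2\delta_j)}\le\mu(s)$$
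when $c_2$ is small enough. Independently for each $k$, give the $k$-th increment the label $j$ with probability $w_j\mu_j(\Delta_k)/\mu(\Delta_k)$. Discard it if it receives no label.

Given the labels, the increments of $L^0$ form independent samples as in Case B. Here $v_j\asymp\bar y_j$. By Lemma 5, $v$ is summable under (2.5), and $[v]_{1/2}<\infty$ under (2.4). Let $2^J/\sqrt n\to\infty$ slowly enough. Each count $n_j$ is binomial with mean $nw_j$. By (4.5) and Chebyshev's inequality, $\max_{j\le J}|n_j/(nw_j)-1|\le n^{-1/8}$ with probability tending to one. Proposition 6, applied conditionally on the labels, gives the result when $\gamma_0$ is known.

*Removing the drift.* The drift need not be known. Let $\Delta_*=\min_k\Delta_k=O_P(n^{-1/\kappa})$, and let $\hat\gamma$ be the corresponding increment divided by $\Delta_*$. By (4.7) the exponent of $L^0$ is $o(|u|^{\beta_\kappa})$ at infinity. Hence $L_s^0=o_P(s^{1+\kappa})$ as $s\to0$, and $\hat\gamma-\gamma_0=o_P(1/n)$, uniformly over $\mathcal U$.

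With probability tending to one, the mean distance in sample $j$ is at most $2r\delta_j$ for all $j\le J$. Subtracting $\hat\gamma\Delta_k$ instead of $\gamma_0\Delta_k$ from the increments then changes $\hat\varphi_j(u)$ by at most $2r\delta_j|u||\hat\gamma-\gamma_0|$. On $\Omega_n$ it changes $\hat\psi_j(u)$ by $O(|u||\hat\gamma-\gamma_0|)$, and $\hat N_n$ by $O(2^J|\hat\gamma-\gamma_0|)$. This is $o_P(n^{-1/2})$ if $2^J/\sqrt n$ grows slowly enough. $\square$

## 5 Proof of Necessity

Throughout this section Assumption 1 holds, $R=-\operatorname{Re}\psi$, and expectations refer to $P_0$. Fix $t_*\in I$ and $\chi\in C_c^\infty(I)$ with $\chi=1$ on an interval $I_0\ni t_*$. Write the length of $I_0$ as $2\pi/\omega$. Choose $d>0$ with $\operatorname{supp}\chi+[-2d,2d]\subset I$.

### 5.1 The information in one increment

Let $g$ be smooth and supported in $\operatorname{supp}\chi$, with $\int g=0$. The score and the Fisher information of $L_\Delta$ in direction $g$ are
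$$\dot\ell_\Delta(g)=\mathbb E\Big[\sum_{s\le\Delta}\frac g\nu(L_s-L_{s-})\,\Big|\,L_\Delta\Big],\qquad\mathcal I_\Delta(g)=\mathbb E\,\dot\ell_\Delta(g)^2,$$
where $g/\nu=0$ outside $I$.

**8 Lemma.** *For each $p\in\mathbb N$, uniformly in $\Delta\le1$ and in such $g$,*
$$\mathcal I_\Delta(g)\lesssim\int|\mathcal Fg(u)|^2\frac\Delta{(1+\Delta R(u))^p}\,du.$$

*Proof.* We first split a bounded smoothing variable off $L_\Delta$. Write $L_\Delta=Y+S_\Delta$. Here $Y$ is the sum of the $\Pi$ jumps with size in $I$, and $S$ is the independent Lévy process obtained by removing these jumps. Its exponent $\psi_S$ satisfies $R_S:=-\operatorname{Re}\psi_S\ge R-2\nu(I)$.

For $l=1,\dots,p$ and $i\ge1$, take copies $S'_{li},S''_{li}$ of $S_{\Delta2^{-i}/p}$ and Rademacher signs $\epsilon_{li}$. Take all of these independent of each other and of $(Y,\Pi)$. We may realise $S_\Delta$ as
$$\sum_{l,i}\Big(\frac{S'_{li}+S''_{li}}2+\epsilon_{li}\frac{S'_{li}-S''_{li}}2\Big).$$
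Put $d_i=d/(pi^2)$ and
$$\xi_{li}=\frac{S'_{li}-S''_{li}}2\,1\{|S'_{li}-S''_{li}|\le d_i\},\qquad D=\sum_{l,i}\epsilon_{li}\xi_{li},\qquad V=L_\Delta-D.$$
Then $|D|\le d$. Let $\mathcal G$ be generated by $Y$, $\Pi$, all the pairs $(S'_{li},S''_{li})$, and the signs of those pairs for which $|S'_{li}-S''_{li}|>d_i$. The variable $V$ is $\mathcal G$-measurable. The conditional law $Q$ of $D$ given $\mathcal G$ satisfies $\mathcal FQ(u)=\prod_{l,i}\cos(u\xi_{li})$, and it is independent of $\Pi$.

Let $\pi_i=P(|S'_{li}-S''_{li}|>d_i)$. Separating the jumps larger than one and using Chebyshev's inequality gives $\pi_i\lesssim2^{-i}(1+d_i^{-2})$, which is summable. With $z=2\Delta R_S(u)/p$,
$$\mathbb E\cos^2(u\xi_{li})\le\frac{1+e^{-z2^{-i}}}2+\pi_i\le\frac{1+e^{-z2^{-i}}}2\,(1+2\pi_i).$$
The identity $\prod_{i\ge1}\frac12(1+e^{-z2^{-i}})=(1-e^{-z})/z$ now yields
$$\mathbb E|\mathcal FQ(u)|^2\lesssim(1+z)^{-p}\lesssim(1+\Delta R(u))^{-p}.\tag{5.1}$$

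For bounded measurable $f$, Mecke's formula gives
$$\mathbb E[f(L_\Delta)\dot\ell_\Delta(g)]=\Delta\,\mathbb E\int f(L_\Delta+x)g(x)\,dx=\Delta\,\mathbb E\int f(V+y)(g*Q)(y)\,dy.$$
If $y\in\operatorname{supp}(g*Q)$, then $V+y\in L_\Delta+I$. By the Cauchy–Schwarz inequality, the square of the last expression is therefore at most
$$\Delta\,\mathbb E\Big[\frac1{1+\Pi}\int_If(L_\Delta+x)^2\,dx\Big]\cdot\Delta\,\mathbb E[1+\Pi]\;\mathbb E\|g*Q\|_{L^2}^2 .$$
By Mecke's formula and $\nu\ge2c_0$ on $I$, the first factor is at most $\mathbb E[f(L_\Delta)^21_{\Pi\ge1}]/(2c_0)$. Taking the supremum over $f$ with $\mathbb Ef(L_\Delta)^2\le1$ gives $\mathcal I_\Delta(g)\lesssim\Delta\,\mathbb E\|g*Q\|_{L^2}^2$. Plancherel's formula and (5.1) finish the proof. $\square$

### 5.2 Trigonometric perturbations

The function $R$ may oscillate, so we select frequencies at which it is comparable to $\Psi$. Since $\sqrt R$ is subadditive and $R(u)\lesssim1+u^2$,
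$$1+\Delta R(u)\lesssim(1+\Delta R(u'))(1+|u-u'|)^2,\qquad\Delta\le1.\tag{5.2}$$
The average of $1-\cos(ux)$ over $u\in[U,2U]$ equals $1-(\sin2y-\sin y)/y$ with $y=Ux$. This is at least a constant times $\min(1,y^2)$. Hence the average of $R$ over $[U,2U]$ is $\gtrsim\Psi(U)$.

By (5.2) with $\Delta=1$, the average of $1+R(\omega k)$ over the integers $k\in[2^j,2^{j+1})$ is then $\gtrsim\Psi_j$. Each term is $\lesssim\Psi_j$. So there are sets $G_j$ of such integers with $|G_j|\asymp2^j$ and $1+R(\omega k)\gtrsim\Psi_j$ for $k\in G_j$. It follows that
$$1+\Delta R(\omega k)\gtrsim1+\Delta\Psi_j,\qquad k\in G_j,\ \Delta\le1.\tag{5.3}$$

For a finite set $\mathcal K\subset\mathbb N_0$ and real coefficients $\theta=(\theta_k,\theta_k')$, put
$$f_\theta(x)=\sum_{j\in\mathcal K}\sum_{k\in G_j}(\theta_k\cos\omega kx+\theta_k'\sin\omega kx),\qquad g_\theta=-(\chi f_\theta)'.$$
For fixed $\theta$ and large $n$ we have $g_\theta/\sqrt n\in\mathcal U$, and the corresponding distribution function is $N+\chi f_\theta/\sqrt n$.

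Write $f_\theta=\sum_{k\in\mathbb Z}z_ke^{i\omega kx}$. Since $\sum_k|\mathcal F\chi(u+\omega k)|$ is bounded, the Cauchy–Schwarz inequality gives
$$|\mathcal Fg_\theta(u)|^2\lesssim u^2\sum_k|z_k|^2\,|\mathcal F\chi(u+\omega k)|.$$
Insert this in Lemma 8, and use (5.2), (5.3) and the rapid decay of $\mathcal F\chi$. We obtain
$$\mathcal I_\Delta(g_\theta)\le C_1\sum_{j\in\mathcal K}\frac{4^j\Delta}{(1+\Delta\Psi_j)^p}\sum_{k\in G_j}(\theta_k^2+\theta_k'^2),\tag{5.4}$$
with $C_1$ independent of $\mathcal K$, $\theta$ and $\Delta\le1$.

### 5.3 Reduction to a random Fourier series

Given an admissible scheme, cut each positive distance $\Delta_k$ into $\lceil\Delta_k\rceil$ equal parts and reveal the process at the new points. This only adds information. After padding with zeros we have a sequential scheme with $n'=\lceil(H+1)n\rceil$ distances $\Delta_k'\le1$. For $p\in\mathbb N$, a finite set $\mathcal K$ and $\eta>0$, define
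$$e_{n,j}=\frac1n\sum_{k\le n'}\frac{\Delta'_k}{(1+\Delta_k'\Psi_j)^p},\qquad v_{n,j}=\frac{2^{-j}}{e_{n,j}+\eta}\,1_{j\in\mathcal K}.$$

**9 Proposition.** *Suppose there are estimators which are $\sqrt n$-consistent on $S$, where $S=\{t_*\}$ or $S=T$. Put $V_n=\sum_jv_{n,j}$ in the first case and $V_n=[v_n]_{1/2}$ in the second. For each $p$ there is a constant $C_2$ such that*
$$\limsup_{n\to\infty}P_0(V_n\le C_2)>0$$
*for all finite $\mathcal K$ and all $\eta>0$.*

*Proof.* Let $P_{n,\theta}$ be the law of the data under $g_\theta/\sqrt n$. Let $S_0=\{t_*\}$ in the first case, and let $S_0$ be a countable dense subset of $I_0$ in the second. Define the random set
$$\mathcal C_n=\{\theta:\|\sqrt n(\hat N_n-N)-f_\theta\|_{S_0}\le M\}.$$
By consistency we can choose $M$, independently of $\mathcal K$ and $\eta$, so that
$$\liminf_nP_{n,\theta}(\theta\in\mathcal C_n)\ge3/4\quad\text{for every }\theta.\tag{5.5}$$

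*Step 1: the likelihood.* Fix $\theta$. Since $\int g_\theta=0$, the likelihood ratio of one increment is
$$\mathbb E\Big[\prod_{s\le\Delta}\Big(1+n^{-1/2}\frac{g_\theta}\nu(L_s-L_{s-})\Big)\,\Big|\,L_\Delta\Big]=1+n^{-1/2}\dot\ell_\Delta(g_\theta)+n^{-1}r_{n,\Delta}.$$
Both $\dot\ell_\Delta(g_\theta)$ and $r_{n,\Delta}$ are centred. Their fourth moments are bounded uniformly in $n$ and $\Delta\le1$, because $g_\theta/\nu$ is bounded and the number of jumps in $I$ has all exponential moments.

The likelihood ratio $\Lambda_n(\theta)$ of all the data is a product of $n'$ such factors $1+\xi_k$. Under $P_0$ the $\xi_k$ are martingale differences. Successive conditioning gives $\mathbb E\Lambda_n(\theta)^2\le(1+O(1/n))^{n'}=O(1)$.

Define a random vector $W_n$ and a nonnegative definite random matrix $\Gamma_n$ by
$$\theta^\top W_n=n^{-1/2}\sum_k\dot\ell_{\Delta_k'}(g_\theta),\qquad\theta^\top\Gamma_n\theta=n^{-1}\sum_k\mathcal I_{\Delta_k'}(g_\theta),$$
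where the $k$-th score is evaluated at the $k$-th increment. Orthogonality of martingale differences gives $\mathbb E|W_n|^2=O(1)$ and
$$\sum_k\xi_k=\theta^\top W_n+o_P(1),\qquad\sum_k\xi_k^2=\theta^\top\Gamma_n\theta+o_P(1).$$
Also $\sum_k|\xi_k|^3=o_P(1)$. Therefore
$$\Lambda_n(\theta)-\tilde\Lambda_n(\theta)\to0\ \text{ in }P_0\text{-probability},\qquad\tilde\Lambda_n(\theta)=\exp\big(\theta^\top W_n-\tfrac12\theta^\top\Gamma_n\theta\big).\tag{5.6}$$

*Step 2: a Gaussian comparison.* Let $\pi$ be the centred Gaussian law under which the coefficients are independent, with variance $(C_14^j\eta)^{-1}$ for $k\in G_j$. Given the data, the probability measure $\tilde\pi_n\propto\tilde\Lambda_n\,d\pi$ is Gaussian. By (5.4), its covariance matrix dominates the diagonal matrix with entries
$$\sigma_k^2=\big(C_14^j(e_{n,j}+\eta)\big)^{-1},\qquad k\in G_j.$$
Note that $\sum_{k\in G_j}\sigma_k^2\asymp v_{n,j}$.

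Keep the data fixed for the rest of this step. Let $f^*$ be $f_\theta$ with independent centred normal coefficients of variances $\sigma_k^2$. By Anderson (1955), the centred Gaussian measure of a symmetric convex set does not increase when the set is translated or the covariance is enlarged. Any two elements $\theta,\bar\theta$ of $\mathcal C_n$ satisfy $\|f_\theta-f_{\bar\theta}\|_{S_0}\le2M$, so
$$\tilde\pi_n(\mathcal C_n)\le P(\|f^*\|_{S_0}\le2M).$$
We claim that there is a constant $C_2$, independent of $\mathcal K$, $\eta$, $n$ and the data, such that
$$V_n>C_2\quad\Longrightarrow\quad\tilde\pi_n(\mathcal C_n)\le1/2.\tag{5.7}$$
For $S=\{t_*\}$ this is clear, because $\operatorname{Var}f^*(t_*)\asymp V_n$.

For $S=T$, the interval $I_0$ is a full period of $f^*$. If $\tilde\pi_n(\mathcal C_n)>1/2$, then $\mathbb E\|f^*\|_\infty\lesssim M$, since the mean of a Gaussian seminorm is at most an absolute multiple of its median. Fernique's theorem (Ledoux and Talagrand, 1991, Theorem 13.3) states that a stationary centred Gaussian process on the circle satisfies
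$$\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le C\,\mathbb E\|f^*\|_\infty .$$
Here $C$ is absolute, and $\mathcal N(\epsilon)$ is the covering number for the intrinsic metric $d_*$.

Let $\mathcal B_m$ be the union of the $G_j$ with $j\in B_m\cap\mathcal K$, and put $s_m^2=\sum_{k\in\mathcal B_m}\sigma_k^2$. Then
$$d_*(x,0)^2\ge2s_m^2-2\sum_{k\in\mathcal B_m}\sigma_k^2\cos\omega kx.$$
Suppose $s_m>0$. By Chebyshev's inequality, a $d_*$-ball of radius $s_m$ has normalised Lebesgue measure at most
$$2s_m^{-4}\sum_{k\in\mathcal B_m}\sigma_k^4\le\frac2{\min_{j\in B_m}|G_j|}\lesssim2^{-2^m},$$
where we used that $\sigma_k$ is constant on each $G_j$. So $\log\mathcal N(s_m)\gtrsim2^m$ for all $m\ge m_0$, with $m_0$ fixed. It follows that
$$\sqrt{\log\mathcal N(\epsilon)}\gtrsim\sum_{m\ge m_0}2^{m/2}1\{\epsilon<s_m\}.$$
Integrate over $\epsilon$, and use $s_m\lesssim\mathbb E\|f^*\|_\infty$ for $m<m_0$. This gives $V_n\asymp\sum_m2^{m/2}s_m\lesssim M$, which proves (5.7).

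*Step 3: conclusion.* Suppose that $P_0(V_n\le C_2)\to0$. For $A>0$ let $\mathcal A_n=\{V_n>C_2,\ |W_n|\le A\}$. By (5.7),
$$\int\mathbb E\big[\tilde\Lambda_n(\theta)1_{\theta\in\mathcal C_n}1_{\mathcal A_n}\big]\,\pi(d\theta)\le\frac12\int\mathbb E\big[\tilde\Lambda_n(\theta)1_{\mathcal A_n}\big]\,\pi(d\theta).\tag{5.8}$$
On $\mathcal A_n$ we have $\tilde\Lambda_n(\theta)\le e^{A|\theta|}$, which is $\pi$-integrable. With (5.6) and the $L^2$-bound on $\Lambda_n(\theta)$, this gives $\mathbb E[|\Lambda_n(\theta)-\tilde\Lambda_n(\theta)|1_{\mathcal A_n}]\to0$ for each $\theta$. By the reverse Fatou lemma, the upper limit of the right side of (5.8) is at most $1/2$.

The Cauchy–Schwarz and Chebyshev inequalities give $\limsup_nP_{n,\theta}(\mathcal A_n^c)\le C(\theta)/A$ with $C(\theta)<\infty$. By (5.5) and Fatou's lemma, the lower limit of the left side of (5.8) is at least
$$\frac34-\int\min\big(1,C(\theta)/A\big)\,\pi(d\theta).$$
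For large $A$ this exceeds $1/2$, a contradiction. $\square$

### 5.4 The integral tests

*Proof of (iii)$\Rightarrow$(i) in Theorem 2.* Take $p=2$ and
$$\mathcal J=\{0\}\cup\{j\ge1:\Psi_j\ge\tfrac32\Psi_{j-1}\}.$$
The $\Psi_j$ grow geometrically along $\mathcal J$. Hence $\sum_{j\in\mathcal J}\Delta\Psi_j(1+\Delta\Psi_j)^{-2}$ is bounded uniformly in $\Delta$. Whatever times the scheme selects,
$$\sum_{j\in\mathcal J}\Psi_je_{n,j}\le C_3 .$$

Let $\mathcal K\subset\mathcal J$ be finite and nonempty. Put $\eta=1/\sum_{j\in\mathcal K}\Psi_j$ and $w_j=\Psi_j(e_{n,j}+\eta)1_{j\in\mathcal K}$. Then $\sum_jw_j\le C_3+1$ and $a_j1_{j\in\mathcal K}=(v_{n,j}w_j)^{1/2}$. The inequalities of Cauchy–Schwarz and Hölder give
$$\sum_{j\in\mathcal K}a_j\le\Big(\sum_jv_{n,j}\Big)^{1/2}(C_3+1)^{1/2}$$
and
$$[a1_{\mathcal K}]_{2/3}\le\sum_m\Big(2^m\sum_{j\in B_m}v_{n,j}\Big)^{1/3}\Big(\sum_{j\in B_m}w_j\Big)^{1/3}\le[v_n]_{1/2}^{2/3}\,(C_3+1)^{1/3}.$$
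The left sides are not random, so Proposition 9 bounds them uniformly in $\mathcal K$. Thus $\sum_{j\in\mathcal J}a_j<\infty$ in the pointwise case, and $[a1_{\mathcal J}]_{2/3}<\infty$ in the uniform case.

For $j\notin\mathcal J$ we have $a_j\le\varrho a_{j-1}$ with $\varrho=\sqrt{3/4}$. Therefore $a_j\le\sum_{i\in\mathcal J}\varrho^{|i-j|}a_i$ for all $j$. Lemma 5 now yields (2.2) and (2.1), respectively. $\square$

*Proof of necessity in Theorem 3.* Replace $t_k$ by $\min(t_k,2n\,\mathbb E\Delta_1)$. This makes the scheme admissible. It changes the data only on an event whose probability tends to zero and does not depend on $g$. Take $p>1+\kappa$. By the law of large numbers and (2.3),
$$e_{n,j}\to\mathbb E\,\frac{\Delta_1}{(1+\Psi_j\Delta_1/\lceil\Delta_1\rceil)^p}\lesssim\int_0^1\frac{s^\kappa\,ds}{(1+s\Psi_j)^p}+\Psi_j^{-p}\lesssim\Psi_j^{-1-\kappa},$$
the convergence being in probability.

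Take $\mathcal K=\{0,\dots,j_1\}$ and $\eta=\Psi_{j_1}^{-1-\kappa}$. With probability tending to one, $v_{n,j}\gtrsim y_j$ for all $j\le j_1$, with a constant independent of $j_1$. Proposition 9 bounds $\sum_{j\le j_1}y_j$, respectively $[y1_{\mathcal K}]_{1/2}$, uniformly in $j_1$. By Lemma 5 this gives (2.5), respectively (2.4). $\square$

Finally, consider an admissible equidistant scheme with step $\Delta^{(n)}$. Along a subsequence the step converges, possibly to zero, and then $\limsup_ne_{n,j}\lesssim\Psi_j^{-p}$. Proposition 9 holds along subsequences with the same proof. As in the last argument, $\sqrt n$-consistency at $t_*$ forces $\sum_j2^{-j}\Psi_j^p<\infty$ for every $p$. So $\sigma=0$ and the Blumenthal–Getoor index is zero, as claimed in Section 3.2.

## References

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* 143, 219–238.

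Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Bücher, A. and Vetter, M. (2013). Nonparametric inference on Lévy measures and copulas. *Ann. Statist.* 41, 1485–1515.

Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31, 1054–1074.

Coca, A. J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. *Probab. Theory Related Fields* 170, 475–523.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

Kappus, J. (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

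Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.

Nickl, R. and Reiß, M. (2012). A Donsker theorem for Lévy measures. *J. Funct. Anal.* 263, 3306–3332.

Nickl, R., Reiß, M., Söhl, J. and Trabs, M. (2016). High-frequency Donsker theorems for Lévy measures. *Probab. Theory Related Fields* 164, 61–108.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and Lévy models. *Ann. Inst. Henri Poincaré Probab. Stat.* 51, 1620–1650.
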